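# Smoothed Complexity of Mining Borders and Implications in Noisy Databases

Claude

*Autonomous unpublished manuscript*

**Abstract:** The positive border, the negative border and the canonical basis of implications are three classical summaries of a database. Under standard complexity assumptions, none of them can be computed in output-polynomial time in the worst case. We prove that all three can, with high probability, once each 1 of an *arbitrary* database has been erased independently with a fixed probability $\varepsilon>0$. With $n$ objects, $m$ attributes and any frequency threshold, both borders of the noisy database are listed with delay $(nm)^{O(1/\varepsilon)}$. This covers the minimal transversals of a randomly perturbed hypergraph. The canonical basis is computed in time polynomial in $nm$ and quadratic in its own size. For the positive border, the order $1/\varepsilon$ of the exponent is optimal under the randomized Exponential Time Hypothesis. For Bernoulli databases with fixed density and polynomially linked dimensions, we deduce the average sizes of the positive border and of the canonical basis, up to polynomial factors.

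**Keywords:** data mining, smoothed analysis, borders, closed patterns, minimal transversals

## 1 Introduction

A database describes *objects* by their *attributes*. A *pattern* is a set of attributes, and it is *frequent* when enough objects contain it. Since frequent patterns are numerous, one usually asks for a summary. The *positive border* consists of the maximal frequent patterns, and the *negative border* of the minimal infrequent ones. The *canonical basis* is a smallest set of exact association rules from which all the others follow.

These summaries may be large, so the natural goal is an *output-polynomial* algorithm, whose time is polynomial in the sizes of the input and the output. In the worst case, this goal is now known to be out of reach for all three (Section 2.3).

Lhote, Rioult and Soulet (2005) proposed to measure the difficulty of mining on random databases instead. They counted frequent and closed patterns, asked for the sizes of both borders, and pointed out that their models miss the correlations of real data. The question behind their work is whether mining is hard on typical data.

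We answer this question in a model that allows arbitrary correlations before noise. An adversary chooses a database, and each of its ones is then erased with probability $\varepsilon$. Zeros are unchanged, so sparse data remain sparse. No formula in $n$, $m$ and $\varepsilon$ can give the number of patterns in this model. We therefore compare families of patterns within a single random database. With high probability, each summary is within a polynomial factor of a family that is easy to list. For fixed $\varepsilon$, this gives polynomial delay for both borders and output-polynomial time for the basis. Throughout, the summaries are those of the noisy database, which is the one given to the algorithm.

Section 2 contains the definitions and earlier work. Section 3 states the main results, and Section 4 applies them to Bernoulli databases. Section 5 lists open problems and Section 6 concludes. The proofs are in Appendices A and B.

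## 2 Preliminaries

### 2.1 Notations

The attributes are $\mathcal A=\{1..m\}$ and the objects are $\mathcal O=\{1..n\}$. A database $\mathcal B$ gives each object $i$ a transaction $T_i\subseteq\mathcal A$. For $A\subseteq\mathcal A$ and $S\subseteq\mathcal O$, put
$$A'=\{i: A\subseteq T_i\},\qquad S'=\{a: a\in T_i\text{ for all }i\in S\}.$$
The *frequency* of $A$ is $f(A)=|A'|$. A set $X$ of attributes or of objects is *closed* if $X''=X$. We write $A+a$ and $A-a$ for adding and removing one element. Thresholds are integers $\gamma$ with $1\le\gamma\le n$, and $A$ is *$\gamma$-frequent* if $f(A)\ge\gamma$.

**Definition 1 (free pattern)**
*A pattern $A$ is free if $f(A-a)>f(A)$ for every $a\in A$.*

Subsets of free patterns are free, and minimal infrequent patterns are free.

**Definition 2 (canonical basis)**
*A pattern is pseudo-closed if it is not closed and contains the closure of each of its pseudo-closed proper subsets. The canonical basis consists of the implications $Q\to Q''$ with $Q$ pseudo-closed.*

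This basis has minimum cardinality among the sets of implications whose models are exactly the closed patterns (Guigues & Duquenne, 1986). We use the following counts.

| Symbol | Number of |
|---|---|
| $F_\gamma$, $G_\gamma$ | frequent patterns, frequent free patterns |
| $B^+_\gamma$, $B^-_\gamma$ | patterns in the positive border, in the negative border |
| $C$, $C_{\ge\gamma}$, $C_{<\gamma}$ | closed patterns: all, frequent, infrequent |
| $I_\gamma$ | distinct intersections $S'$ of $\gamma$ transactions |
| $P$ | pseudo-closed patterns |

### 2.2 Pattern mining

Frequent free patterns and frequent closed patterns can be listed in polynomial time per pattern, by adding attributes. Infrequent closed patterns can be listed in the same way by adding objects, which is known as row enumeration (Pan *et al.*, 2003). Ganter's algorithm visits all closed and pseudo-closed patterns, and finds the canonical basis in time $\mathrm{poly}(n,m)(C+P)(P+1)$ (Ganter & Wille, 1999). In the worst case, each of these searches visits exponentially more patterns than the summary contains.

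For $\gamma=1$, the negative border consists of the minimal transversals of the hypergraph with edges $\mathcal A\setminus T_i$. The free patterns are the *irredundant* sets of this hypergraph.

The *delay* of an algorithm is the longest time before its first output, between two outputs, or after the last one.

### 2.3 Related work

Unless P = NP, there is no output-polynomial algorithm for the positive border (Boros *et al.*, 2003) or for the canonical basis (Babin, 2026). Minimal transversals can be listed in output-quasi-polynomial time (Fredman & Khachiyan, 1996), and so can the negative border (Boros *et al.*, 2003). The Exponential Time Hypothesis (ETH) excludes output-polynomial time for them (Kobayashi *et al.*, 2026). Berge's algorithm and the MMCS algorithm are unconditionally not output-polynomial (Takata, 2007; Hörmann & Schirneck, 2026).

We use one worst-case inequality, due to Boros *et al.* (2003): in every database with $B^-_\gamma>0$,
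$$B^+_\gamma\le(n-\gamma+1)B^-_\gamma. \tag{1}$$

Agrawal *et al.* (1996) observed that frequent patterns in random data are short, and Gunopulos *et al.* (1997) showed that level-wise mining is efficient when they are. Together with (1), these ideas control the total time when $\gamma$ exceeds a multiple of $\ln(nm)/\varepsilon$. They do not apply to lower thresholds, where frequent patterns can be long. Minimal transversals and the canonical basis both lie in this lower range.

The closest work is that of David *et al.* (2015). They estimate the numbers of irredundant sets and minimal transversals of a random hypergraph, and deduce complexity bounds. The idea of comparing these two counts comes from their paper, where the edges are identically distributed and the vertices are independent.

For Bernoulli databases, Bodini (2026) finds the asymptotics of $C$, which settles the first open problem of Lhote *et al.* Kahn and Bazin (2018) give a quasi-polynomial upper bound on the average of $P$ and leave its value open. Borchmann and Hanika (2016) study an experimental correlation between $P$ and $C$.

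Smoothed analysis is due to Spielman and Teng (2004). We state running times as tail bounds, following Beier and Vöcking (2006). We know of no earlier smoothed analysis of the three problems considered here.

## 3 Results with noisy databases

### 3.1 Hypothesis

Let $0<\varepsilon\le 1/2$. We assume that no association rule of the source has confidence above $1-\varepsilon$.

**Hypothesis 1 (noisy source)**
*The transactions $T_1,\dots,T_n$ are independent. For all $i$, all patterns $A$ and all $a\notin A$,*
$$\Pr[A+a\subseteq T_i]\le(1-\varepsilon)\Pr[A\subseteq T_i].$$

The transactions may have different laws, and the attributes of a transaction may be dependent. No relation between $n$, $m$ and $\gamma$ is required.

### 3.2 Probabilistic model

Our main example is the *erasure model*: start from any database and erase each 1 independently with probability $\varepsilon$. By conditioning, the results also hold when the starting database is itself random, with any correlations between objects.

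Hypothesis 1 also covers both models of Lhote *et al.* Take $\varepsilon=\min(1-p,1/2)$ for Bernoulli entries of parameter $p$, and $\varepsilon=1/2$ for their attribute/value model.

### 3.3 Results

Let $0<\delta\le1/2$ and put
$$\Lambda=(nm/\delta)^{c/\varepsilon},$$
where $c$ is a sufficiently large absolute constant. The first theorem says that the positive border is almost as large as the smaller side of the lattice of closed patterns.

**Theorem 1**
*Under Hypothesis 1, with probability at least $1-\delta$, every threshold $\gamma$ satisfies*
$$\min(C_{\ge\gamma},C_{<\gamma})\le\Lambda B^+_\gamma\qquad\text{and}\qquad I_\gamma\le\Lambda B^+_\gamma .$$

The negative border is governed by the free patterns, and the basis by the closed patterns.

**Theorem 2**
*Under Hypothesis 1, with probability at least $1-\delta$, every threshold $\gamma$ satisfies*
$$G_\gamma\le\Lambda\,(B^-_\gamma+1).$$

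**Theorem 3**
*Under Hypothesis 1, with probability at least $1-\delta$,*
$$C\le\Lambda^{\ln(2/\varepsilon)}(P+1).$$
*In every database, $P\le mC+1$.*

These comparisons lead to our main result.

**Theorem 4**
*There are deterministic algorithms which take a database, $\gamma$, $\varepsilon$ and $\delta$ as input and are correct on every database. Under Hypothesis 1, with probability at least $1-\delta$, they*

1. *list the positive border with delay $(nm/\delta)^{O(1/\varepsilon)}$;*
2. *list the negative border with delay $(nm/\delta)^{O(1/\varepsilon)}$;*
3. *compute the canonical basis in time $(nm/\delta)^{O(\ln(2/\varepsilon)/\varepsilon)}(P+1)^2$.*

The algorithms do not know the law of the data. They store the patterns that they meet, so their memory may grow with the output.

The case $\gamma=1$ reads as follows. Take any hypergraph and add each vertex to each edge independently with probability $\varepsilon$. With probability at least $1-\delta$, the minimal transversals of the result are listed with delay $(nm/\delta)^{O(1/\varepsilon)}$.

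Theorem 2 also applies to existing algorithms on these hypergraphs. MMCS expands each irredundant set at most once. The intermediate families of Berge's algorithm consist of irredundant sets, whatever the order of the edges. With minimality tested directly on the edges, both therefore take total time $(nm/\delta)^{O(1/\varepsilon)}(B_1^-+1)$.

For the positive border, the dependence on $\varepsilon$ has the right order.

**Theorem 5**
*Assume ETH for randomized algorithms. There is an absolute constant $c'>0$ such that the following holds for every rational $\varepsilon\in\,]0,c']$ and every constant $d$. No algorithm computes the positive border in the erasure model in time $O\big((nm)^{c'/\varepsilon}(B^+_\gamma)^d\big)$ with probability at least $3/4$, for all starting databases and thresholds.*

## 4 Results with Bernoulli databases

When the easy families can be counted, the theorems above give the sizes of the summaries. Let the entries be independent Bernoulli variables with a fixed parameter $p\in\,]0,1[$, and let $\log m\sim\alpha\log n$ for a fixed $\alpha>0$. Write $X\approx Y$ when $X/Y$ lies between $n^{-O(1)}$ and $n^{O(1)}$, with constants depending only on $p$ and $\alpha$. Put
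$$j_\gamma=\left\lfloor\log_{1/p}\frac{n}{\max(\gamma,\ln n)}\right\rfloor .$$

**Theorem 6**
*In this model, uniformly in $\gamma$, both on average and with probability tending to 1,*
$$B^+_\gamma\approx\min\left\{\binom n\gamma,\binom m{j_\gamma}\right\}\qquad\text{and}\qquad P\approx\binom m{j_1}.$$

Up to polynomial factors, this answers the fourth open problem of Lhote *et al.* and the question of Kahn and Bazin. In particular $\ln P\sim\ln m\ln n/\ln(1/p)$. For a fixed or proportional threshold, the first estimate says only that the border is polynomial. Its interest lies between these two cases.

## 5 Open problems

1. Can the canonical basis be listed with polynomial delay under Hypothesis 1? Is the factor $\ln(2/\varepsilon)$ in Theorem 3 necessary?
2. Is the exponent $1/\varepsilon$ also optimal for the negative border?
3. Do similar comparisons hold for sequential patterns or graph patterns?

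## 6 Conclusion

The worst-case hardness of mining borders and implications does not survive a constant rate of random erasures, whatever the correlations in the original data. After such noise, searches through closed or free patterns visit only polynomially many patterns per output, with high probability. The polynomial depends on the noise rate, and under randomized ETH this is unavoidable for the positive border.

## A Proofs with noisy databases

Put
$$N=100nm/\delta,\qquad k=\lceil 2\ln N/\varepsilon\rceil,\qquad h=16k.$$
We write $X\lesssim Y$ for $X\le N^{O(1/\varepsilon)}Y$, with an absolute constant. Factors $e^{O(k)}$ and $N^{O(1)}$ are thus absorbed.

Let $\mu(A)=\mathbb E f(A)$. Hypothesis 1 gives, for $Q\subseteq A$,
$$\Pr[A\subseteq T_i]\le e^{-\varepsilon|A|},\qquad \mu(A)\le e^{-\varepsilon|A\setminus Q|}\mu(Q). \tag{2}$$

We use the following standard bounds for a sum $Y$ of independent indicators, with $0<\eta\le 1$:

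- $\Pr[Y\le(1-\eta)\lambda]\le e^{-\eta^2\lambda/2}$ if $\mathbb EY\ge\lambda$;
- $\Pr[Y\ge(1+\eta)\lambda]\le e^{-\eta^2\lambda/3}$ if $\mathbb EY\le\lambda$;
- $\Pr[Y\ge g]\le(e\,\mathbb EY/g)^g$ and $\Pr[Y=0]\le e^{-\mathbb EY}$.

Theorems 1–3 use Lemmas 1, 2 and 6 once, and Lemma 5 at most $n+m$ times. The failure probabilities sum to at most $13nm/N<\delta$. The three theorems therefore hold on a common event.

### A.1 The positive border

**Lemma 1**
*With probability at least $1-1/N$, no $k$ objects share $k$ attributes. In that case every free pattern has fewer than $2k$ attributes.*

**Proof 1 (Lemma 1)**
By (2), the probability of such a rectangle is at most $(nm)^ke^{-\varepsilon k^2}\le N^{-k}$. If there is none, any $k$ attributes of a free pattern have frequency below $k$. Each further attribute lowers the frequency by at least one. ∎

Call a set $S$ of objects *wide* if $|S'|\ge k$. Let $w_\gamma$ be the number of wide sets of size $\gamma$.

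**Lemma 2**
*With probability at least $1-n/N$, we have $w_\gamma\le2B^+_\gamma$ for all $\gamma$.*

**Proof 2 (Lemma 2)**
Fix $\gamma$. Among the wide $\gamma$-sets $S$ that avoid $i$, let $\varphi_i$ be the proportion with $S'\subseteq T_i$. Put $\varphi_i=0$ if no wide $\gamma$-set avoids $i$. These sets and their patterns $S'$ are determined by the transactions other than $T_i$. Hence $\mathbb E\varphi_i\le e^{-\varepsilon k}\le N^{-2}$, and $\sum_i\varphi_i\le1/2$ except with probability $2n/N^2$.

At most $w_\gamma\sum_i\varphi_i$ wide $\gamma$-sets fail to be closed. If $S$ is closed and $|S|=\gamma$, then $S'$ is maximal frequent and determines $S$. A union bound over $\gamma$ concludes. ∎

**Proof 3 (Theorem 1)**
We first bound $I_\gamma$. Let $A=S'$ with $|S|=\gamma$, and let $M\supseteq A$ be maximal frequent. The case where $S$ is wide accounts for at most $w_\gamma$ patterns $A$. The case $|M|<k$ accounts for at most $2^kB^+_\gamma$.

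In the remaining case, choose a $\gamma$-set $S_0\subseteq M'$. It is wide, $S$ is not, and both lie in $A'$. Move from $S_0$ to $S$ inside $A'$ by exchanging one object at a time. At some step a wide set is followed by a set $V$ that is not wide. There are at most $n^2w_\gamma$ possibilities for $V$, and $A\subseteq V'$ with $|V'|<k$. By Lemma 2,
$$I_\gamma\le w_\gamma+2^kB^+_\gamma+2^kn^2w_\gamma\lesssim B^+_\gamma .$$

Next, every database satisfies
$$C_{<\gamma}\le m2^\gamma I_\gamma. \tag{3}$$
Indeed, let $A$ be closed and infrequent. Let $D$ be a maximal frequent subset of $A$, and let $a\in A\setminus D$. Choose a $\gamma$-set $S$ with $A'\subseteq S\subseteq D'$. Then $S'$ is frequent and $D\subseteq S'\subseteq A$, so $D=S'$. Finally, $A$ is determined by $A'$, which is a subset of $(D+a)'$, a set of size less than $\gamma$. This proves (3).

For $\gamma<k$, inequality (3) gives $C_{<\gamma}\lesssim B^+_\gamma$. For $\gamma\ge k$, frequent patterns have size less than $k$ by Lemma 1, so
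$$C_{\ge\gamma}\le F_\gamma\le2^kB^+_\gamma. \tag{4}$$
This completes the proof. ∎

### A.2 From sub-databases to the whole database

For Theorems 2 and 3, we shall construct many outputs in a random half of the database. The next three lemmas show that the whole database then has many outputs too. Put
$$\ell=\lceil2/\varepsilon\rceil,\qquad q=\lceil3\ln N\rceil,\qquad K=q\,e^{2q}\,2^{q\ell}(m+1)^\ell\lesssim1 .$$

**Lemma 3**
*Give the patterns fixed weights in $[0,1]$, with total weight at least $K$. For each $i$, the probability that the subsets of $T_i$ carry more than half of the weight is at most $N^{-3}$.*

**Proof 4 (Lemma 3)**
Let $\varphi$ be the fraction that they carry. Draw $A_1,\dots,A_q$ independently with probabilities proportional to the weights, and let $U$ be their union. By (2),
$$\mathbb E\varphi^q=\Pr[U\subseteq T_i]\le\mathbb E e^{-\varepsilon|U|}.$$
If $|U|<q\ell$, some $A_j$ adds fewer than $\ell$ attributes to the union of its predecessors, and that union has size less than $q\ell$. Given the predecessors, at most $2^{q\ell}(m+1)^\ell$ patterns do so. Thus $\Pr[|U|<q\ell]\le e^{-2q}$, and $\mathbb E\varphi^q\le2e^{-2q}$. Markov's inequality gives $\Pr[\varphi>1/2]\le2^{q+1}e^{-2q}\le e^{-q}$. ∎

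Fix a class $\mathcal T$ of transactions. Say that object $i$ *hits* $A$ if $T_i\in\mathcal T$ and $A\subseteq T_i$. Let $p_i(A)$ be the probability of this event, and let $\nu(A)=\sum_ip_i(A)$. Let $s_S(A)$ be the number of objects of $S$ that hit $A$.

**Lemma 4**
*For every fixed family $\mathcal G$ of patterns and every fixed $S\subseteq\mathcal O$,*
$$\mathbb E\left[\frac{\sum_{A\in\mathcal G}e^{-3\nu(A)}}{K+\sum_{A\in\mathcal G}N^{-s_S(A)}}\right]\le3 .$$

**Proof 5 (Lemma 4)**
At most $K$ patterns have size less than $\ell$, so they contribute at most 1. It suffices to prove the bound 2 when all patterns of $\mathcal G$ have size at least $\ell$. Then $p_i(A)\le e^{-2}<1/4$.

Number the objects so that $S=\{1..t\}$, and define
$$W_i=K+\sum_{A\in\mathcal G}N^{-s_{\{1..i\}}(A)}\prod_{j=i+1}^t(1-2p_j(A)).$$
The denominator in the lemma is $W_t$. The numerator is at most $W_0$, since $1-2x\ge e^{-3x}$ on $[0,1/4]$.

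Condition on $T_1,\dots,T_{i-1}$, and put
$$v(A)=N^{-s_{\{1..i-1\}}(A)}\prod_{j=i+1}^t(1-2p_j(A)),\qquad V=K+\sum_{A\in\mathcal G}v(A).$$
Let $\varphi V$ be the total $v$-weight of the patterns of $\mathcal G$ hit by $i$. Then
$$W_{i-1}=V(1-2\mathbb E\varphi),\qquad W_i=V\big(1-(1-1/N)\varphi\big).$$
We always have $V/W_i\le N$, and $V/W_i\le1+2\varphi$ when $\varphi\le1/2$. The event $\varphi>1/2$ requires $\sum v(A)>K$, with more than half of this weight on subsets of $T_i$. By Lemma 3, it has probability at most $N^{-3}$. Hence
$$\mathbb E\left[\frac{W_{i-1}}{W_i}\;\middle|\;T_1,\dots,T_{i-1}\right]\le(1-2\mathbb E\varphi)(1+2\mathbb E\varphi+N^{-2})\le1+N^{-2}.$$
Successive conditioning gives $\mathbb E[W_0/W_t]\le(1+N^{-2})^n\le2$. ∎

A *stable rule* assigns to each $R\subseteq\mathcal O$ a family $\mathcal Y(R)$ of patterns, determined by $(T_i)_{i\in R}$, such that
$$A\in\mathcal Y(R)\ \text{ and }\ i\text{ does not hit }A\quad\Longrightarrow\quad A\in\mathcal Y(R+i).$$
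Given the database, let $\pi(A)$ be the probability that $A\in\mathcal Y(R)$ for a uniformly random subset $R$ of $\mathcal O$. This is a robustness in the sense of Tatti *et al.* (2014).

**Lemma 5**
*For every stable rule, with probability at least $1-4/N$,*
$$\sum_A\pi(A)e^{-3\nu(A)}\le3N\big(|\mathcal Y(\mathcal O)|+K\big).$$

**Proof 6 (Lemma 5)**
Let $d(A)$ be the least size of a set $S$ with $A\in\mathcal Y(\mathcal O\setminus S)$, or $\infty$ if there is none. Put $Z=\sum_AN^{-d(A)}$.

If $A\in\mathcal Y(R)$, stability gives $d(A)\le s_{\mathcal O\setminus R}(A)$. Fix $R$, condition on its transactions, and apply Lemma 4 with $\mathcal G=\mathcal Y(R)$ and $S=\mathcal O\setminus R$. We get
$$\mathbb E\left[\frac{\sum_{A\in\mathcal Y(R)}e^{-3\nu(A)}}{K+Z}\right]\le3.$$
Average over $R$ and use Markov's inequality. With probability at least $1-3/N$,
$$\sum_A\pi(A)e^{-3\nu(A)}\le N(K+Z). \tag{5}$$

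It remains to bound $Z$. Let $y_j$ count the patterns with $d(A)\le j$, so that $y_0=|\mathcal Y(\mathcal O)|$. For $0\le j<n$, let $\mathcal G_{i,j}$ be the union of the families $\mathcal Y(\mathcal O\setminus S)$ with $i\in S$ and $|S|=j+1$. This family does not depend on $T_i$. By stability, those of its members that are not contained in $T_i$ have $d(A)\le j$.

Apply Lemma 3 with unit weights on $\mathcal G_{i,j}$, whenever $|\mathcal G_{i,j}|\ge K$. Except with probability $n^2N^{-3}\le1/N$, we obtain $|\mathcal G_{i,j}|\le2y_j+K$ for all $i$ and $j$. Every pattern with $d(A)=j+1$ lies in some $\mathcal G_{i,j}$, so $y_{j+1}+K\le3n(y_j+K)$. Therefore
$$Z\le(y_0+K)\sum_{j\ge0}(3n/N)^j\le2(y_0+K).$$
Substituting in (5) proves the lemma. ∎

### A.3 The negative border and the canonical basis

Call $A$ *heavy* if $\mu(A)\ge2h$. Call $J\neq\emptyset$ *critical* if $\mu(J)<2h$ and $\mu(J-a)>h/2$ for all $a\in J$. Let $\mathcal H$ and $\mathcal J$ be these two families, which are not random. By (2), a pattern with $\mu(A)>h/2$ has size at most $k/2$. Critical patterns thus have size at most $k$.

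For $b\notin Q$, let $f_b(Q)=f(Q)-f(Q+b)$. This counts the objects that contain $Q$ and lack $b$. By Hypothesis 1, its mean $\mu_b(Q)$ satisfies
$$\mu_b(Q)\ge\varepsilon\mu(Q). \tag{6}$$

A critical pattern $J$ is *typical* if

- (T1) $f(J)<16h$;
- (T2) $J$ is free, and $f(J-a)\ge4k$ for all $a\in J$;
- (T3) $f_b(Q)\ge20h$ whenever $Q\subseteq J$, $b\notin Q$ and $\mu_b(Q)\ge40h$.

**Lemma 6**
*We have $|\mathcal H|\lesssim|\mathcal J|+1$. With probability at least $1-3/N$, at most $|\mathcal H|+1$ non-heavy patterns are $16h$-frequent, and at least half of the critical patterns are typical.*

**Proof 7 (Lemma 6)**
For the first claim we may assume $\mathcal H\ne\emptyset$, so that $n\ge2h$. Stack $m$ independent copies of the random database and use the threshold $mh$. A heavy pattern is infrequent with probability at most $e^{-mh/4}$. A pattern with $\mu(A)\le h/2$ is frequent with probability at most $e^{-mh/6}$. As there are $2^m$ patterns, some outcome has no error of either kind.

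In that outcome, frequent patterns have size at most $k$, and the negative border is contained in $\mathcal J$. Inequality (1) gives $|\mathcal H|\le2^kmn(|\mathcal J|+1)$.

For the second claim, let $j\ge1$ and consider the patterns with $2he^{-j}\le\mu(A)<2he^{1-j}$. Remove $\lceil j/\varepsilon\rceil$ attributes from such a pattern, or all of them if it has fewer. By (2), the result is heavy or empty. The number of these patterns is thus at most
$$(|\mathcal H|+1)(m+1)^{\lceil j/\varepsilon\rceil}\le(|\mathcal H|+1)e^{jk}.$$
Each is $16h$-frequent with probability at most $(e^{2-j}/8)^{16h}\le e^{-16hj}$. Summing over $j$ gives
$$\mathbb E\,\#\{A\notin\mathcal H:f(A)\ge16h\}\le(|\mathcal H|+1)/N. \tag{7}$$
So the second claim fails with probability at most $1/N$.

Finally, let $J$ be critical. Condition (T1) fails with probability at most $(e/8)^{16h}$. For $a\in J$ we have $\mu(J-a)>8k$, and $\mu_a(J-a)\ge16\ln N$ by (6). So (T2) fails with probability at most $m(e^{-k}+N^{-16})$. Condition (T3) fails with probability at most $2^kme^{-5h}$. These three bounds sum to less than $1/N$. By Markov's inequality, the last claim fails with probability at most $2/N$. ∎

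**Proof 8 (Theorem 2)**
For $\gamma\ge k$, inequalities (4) and (1) give $G_\gamma\le F_\gamma\le2^kn(B^-_\gamma+1)$.

Let $\gamma<k$. Take for $\mathcal T$ all transactions, so that $\nu=\mu$. Let $\mathcal Y(R)$ be the family of minimal patterns contained in fewer than $\gamma$ transactions of $R$. This rule is stable, and $|\mathcal Y(\mathcal O)|=B^-_\gamma$.

Call $A$ *convertible* if it is free, is not heavy, has $f(A)<16h$, and satisfies one of the following:

- $f(A)\ge\gamma$;
- $f(A-a)\ge2\gamma$ for all $a\in A$.

We claim that $\pi(A)\ge2^{-16h-2k}$ for every convertible $A$. The set $A'$ and the sets $D_a=(A-a)'\setminus A'$, for $a\in A$, are pairwise disjoint. Put $s=\min(f(A),\gamma-1)$. We have $A\in\mathcal Y(R)$ as soon as $|R\cap A'|=s$ and $|R\cap D_a|\ge\gamma-s$ for all $a\in A$.

The first event has probability at least $2^{-16h}$. If $s=\gamma-1$, then $D_a\ne\emptyset$ by freeness. Otherwise $|D_a|\ge2\gamma-s\ge2(\gamma-s)$. In both cases the event for $a$ has probability at least $1/2$. The events are independent, and $|A|<2k$ by Lemma 1. This proves the claim.

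By Lemma 5, the number of convertible patterns is at most
$$2^{16h+2k}\,e^{6h}\cdot3N(B^-_\gamma+K)\lesssim B^-_\gamma+1.$$
Typical critical patterns are convertible, so Lemma 6 gives $|\mathcal H|\lesssim B^-_\gamma+1$. A frequent free pattern that is not convertible is heavy or $16h$-frequent. There are at most $2|\mathcal H|+1$ such patterns, and the theorem follows. ∎

**Proof 9 (Theorem 3)**
Consider the implication $\emptyset\to\emptyset''$ and the implications $A+a\to(A+a)''$ with $A$ closed. Closed patterns satisfy them. A pattern that satisfies them has a closed subset, and must equal a maximal such subset. Minimality of the canonical basis gives $P\le mC+1$.

For the other inequality, put $g=16h$. If $n<g$, then $C\le2^g$. Otherwise (3) and $I_g\le F_g$ give
$$C\le(m2^g+1)F_g. \tag{8}$$
In both cases Lemma 6 yields $C\lesssim|\mathcal J|+1$. It remains to bound $|\mathcal J|$.

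For each attribute $b$, take for $\mathcal T$ the transactions that lack $b$. Then $\nu(Q)=\mu_b(Q)$ when $b\notin Q$. Let $\mathcal Y_b(R)$ consist of the patterns $Q\not\ni b$ such that

- no object of $R$ contains $Q$ and lacks $b$;
- every proper subset of $Q$ is closed in the sub-database on $R$.

A closed pattern stays closed when an object is added, so this rule is stable. Denote its robustness by $\pi_b$. The members of $\mathcal Y_b(\mathcal O)$ are minimal non-closed patterns, hence pseudo-closed. Lemma 5, applied for each $b$, gives
$$\sum_b\ \sum_{Q\not\ni b,\ \mu_b(Q)<40h}\pi_b(Q)\le m\,e^{120h}\cdot3N(P+K)\lesssim P+1. \tag{9}$$

Let $J\ne\mathcal A$ be typical. Say that $R$ *suits* $J$ if

- $R\cap J'=\emptyset$;
- for each pair $(Q,b)$ as in (T3), some object of $R$ contains $Q$ and lacks $b$.

By (T1) and (T3), each such pair has at least $4h$ objects of this kind outside $J'$. A uniform $R$ therefore suits $J$ with probability at least $2^{-16h}(1-2^km2^{-4h})\ge2^{-16h-1}$.

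Suppose that $R$ suits $J$. In the sub-database on $R$, the closure of $J$ is $\mathcal A$, so $J$ is not closed there. Choose a minimal subset $Q\subseteq J$ that is not closed there, and an attribute $b\notin Q$ in its closure. Then $Q\in\mathcal Y_b(R)$. Since $R$ suits $J$, we have $\mu_b(Q)<40h$.

The pattern $Q$ is close to $J$. Indeed, if $a\in J\setminus Q$, then (2) and (6) give
$$h/2<\mu(J-a)\le e^{-\varepsilon(|J\setminus Q|-1)}\cdot40h/\varepsilon .$$
Hence $|J\setminus Q|\le r$, where $r=1+\varepsilon^{-1}\ln(80/\varepsilon)$. For a given $R$, each pair $(Q,b)$ thus arises from at most $(m+1)^r$ patterns $J$. Averaging over $R$ and using (9), we obtain
$$\big(|\mathcal J|/2-1\big)\,2^{-16h-1}\lesssim(m+1)^r(P+1).$$
Since $r=O(\ln(2/\varepsilon)/\varepsilon)$, the theorem follows. ∎

### A.4 The algorithms and the lower bound

**Proof 10 (Theorem 4)**
Let $\mathcal B_j$ be the restriction of $\mathcal B$ to the attributes $\{1..j\}$. It satisfies Hypothesis 1. Apply Theorems 1–3 to every $\mathcal B_j$, with $\delta/m$ in place of $\delta$. This changes only the constants in $\lesssim$. We mark the counts of $\mathcal B_j$ with the argument $j$.

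*Canonical basis.* Combine Theorem 3 with the running time of Ganter's algorithm.

*Negative border.* Start with the family $\{\emptyset\}$. At stage $j=1,\dots,m$, examine $A+j$ for every frequent free pattern $A$ of $\mathcal B_{j-1}$. Add it to the family if it is frequent and free. Record it if it is minimal infrequent. After stage $j$, the recorded patterns form the negative border of $\mathcal B_j$, which is contained in that of $\mathcal B$. By Theorem 2, stage $j+1$ takes time $\lesssim B^-_\gamma(j)+1$.

*Positive border.* At stage $j$, interleave two searches in $\mathcal B_j$ until one of them ends. Each starts from the least closed set. It expands a set by adding one element in all possible ways and taking closures, and it uses a trie to avoid repetitions. The first search works on patterns and expands only the frequent ones. The second works on sets of objects and expands only those of size less than $\gamma$.

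The first search meets every maximal frequent pattern $M$. The second meets every support $M'$, because the proper closed subsets of $M'$ have size less than $\gamma$. Maximality can be tested in polynomial time. By Theorem 1, we thus obtain the positive border of $\mathcal B_j$ in time $\lesssim B^+_\gamma(j)$.

Extend each of its members greedily to a maximal frequent pattern of $\mathcal B$, and record the result if it is new. The extension of $M$ has trace $M$ on $\{1..j\}$. So at least $B^+_\gamma(j)$ patterns are recorded after stage $j$, and all are recorded after stage $m$. Every maximal frequent pattern is an intersection of $\gamma$ transactions. By Theorem 1 again,
$$B^+_\gamma(j+1)\le I_\gamma(j+1)\le2I_\gamma(j)\lesssim B^+_\gamma(j).$$
Hence stage $j+1$ takes time $\lesssim B^+_\gamma(j)$.

*Delay.* Both algorithms have $m$ stages, and the first takes polynomial time. So there is $\Delta=N^{O(1/\varepsilon)}$, computable from the input, such that the elapsed time is below $\Delta(i+1)$ whenever only $i$ patterns have been recorded. Put the recorded patterns in a queue, print one every $\Delta$ steps, and empty the queue at the end. This standard device gives delay $N^{O(1/\varepsilon)}$. Outside the good event, the algorithm skips a printing when the queue is empty, and remains correct. ∎

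**Proof 11 (Theorem 5)**
Under randomized ETH, there is $c_0>0$ such that no bounded-error algorithm decides in time $O(e^{c_0m})$ whether a graph on $m$ vertices has a vertex cover of size at most $s$ (Impagliazzo *et al.*, 2001). Take $c'=\min(c_0/5,1/2)$. As in Boros *et al.* (2003), we encode edges by their complements. Here the noise itself measures the size of a cover.

Consider a graph on $\mathcal A$ with at least one edge, and let $s\le m$. Put $p=1-\varepsilon$ and
$$u=\lceil100m\varepsilon^{-2}p^{-m}\rceil,\qquad\lambda=up^s,\qquad\gamma=\lceil(1-\varepsilon/2)\lambda\rceil .$$
The starting database has $u$ copies of $\mathcal A$ and, for each edge $E$, $\lceil2up^{-m}\rceil$ copies of $\mathcal A\setminus E$. For fixed $\varepsilon$, it has $n=O(m^3e^{4\varepsilon m})$ objects. Apply the erasures.

Except with probability $m^2e^{-u/4}$, at least $u\ge\gamma$ copies of each $\mathcal A\setminus E$ remain intact. Then every pattern that is not a vertex cover is frequent.

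A vertex cover $A$ can occur only in the copies of $\mathcal A$, so $f(A)$ is binomial with mean $up^{|A|}$. This mean is at least $\lambda$ if $|A|\le s$, and at most $(1-\varepsilon)\lambda$ otherwise. Thus $A$ is frequent exactly when $|A|\le s$, except with probability $e^{-\varepsilon^2\lambda/24}\le e^{-4m}$.

Take a union bound over $A$. With probability $1-o(1)$, the positive border consists of the complements of the edges if and only if there is no cover of size at most $s$.

Run the supposed algorithm for the time it is allowed when $B_\gamma^+\le m^2$. Answer "no cover" exactly when it stops with that list. This is correct with probability at least $3/4-o(1)$. Including the construction, it takes time $m^{O(1)}e^{4c'm}$, which is a contradiction. ∎

## B Proofs with Bernoulli databases

**Proof 12 (Theorem 6)**
Take $\varepsilon=\min(1-p,1/2)$ and $\delta=1/n$. Then $k$ and $h$ are of order $\ln n$, and $\lesssim$ hides a factor $n^{O(1)}$.

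For $x\ge1$, let $H(x)$ be one plus the number of patterns with $np^{|A|}\ge x$. Multiplying $x$ by a constant changes the largest admissible size by $O(1)$. Hence $H(x)\approx\binom m{j_\gamma}$ whenever $x$ is of the order of $\max(\gamma,\ln n)$.

*Upper bounds.* For $\gamma\ge16h$, the proof of (7) applies with $\gamma/16$ in place of $h$, and gives $\mathbb EF_\gamma\le2H(\gamma/8)$. With (8), this yields $\mathbb EC\lesssim\binom m{j_1}$. It follows that $\mathbb EB^+_\gamma\le\mathbb EC_{\ge\gamma}\lesssim\binom m{j_\gamma}$ for every $\gamma$. Also $B^+_\gamma\le I_\gamma\le\binom n\gamma$ and $P\le mC+1$. This proves the upper bounds on average. Markov's inequality gives them with probability $1-o(1)$, for all $\gamma$ at once.

*Lower bounds.* It suffices to prove these with probability $1-o(1)$. A pattern with $\mu(A)\ge2\max(\gamma,h)$ is frequent and closed, except with probability $e^{-h/4}+me^{-2\varepsilon h}\le N^{-2}$. So with probability $1-o(1)$, for every $\gamma$, at least half of these patterns are frequent and closed. Since $C_{\ge\gamma}\ge1$ always, we get $C_{\ge\gamma}\gtrsim\binom m{j_\gamma}$.

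As $\binom m{j_1}$ is superpolynomial, Theorem 3 gives the estimate of $P$. Inequality (4) gives that of $B^+_\gamma$ for $\gamma\ge k$.

Now let $\gamma<k$, and put $i_1=\lfloor\log_{1/p}(m/\ln m)\rfloor$. We have shown that $C\approx\binom m{j_1}$. Transposing the matrix preserves $C$, so $\binom n{i_1}\approx\binom m{j_1}$.

A fixed set of $i$ objects fails to be closed with probability at most $n\exp(-(1-p)mp^i)$. For a suitable constant $\kappa$, this is at most $N^{-2}$ when $i\le i_1-\kappa$. Hence, with probability $1-o(1)$, for all $\gamma<k$,
$$C_{<\gamma}\ge\frac12\binom n{\min(\gamma-1,\,i_1-\kappa)}\gtrsim\min\left\{\binom n\gamma,\binom m{j_\gamma}\right\}.$$
The same lower bound holds for $C_{\ge\gamma}$, and Theorem 1 concludes. ∎
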